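\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newcommand{\T}{\mathbb T}
\newcommand{\R}{\mathbb R}
\newcommand{\W}{\mathcal W}
\newcommand{\tp}{\mathsf T}
\newcommand{\bmat}[1]{\begin{bmatrix}#1\end{bmatrix}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Exponential Stability at the Critical Rate\\ via Integral Quadratic Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Boczar, Lessard, Packard and Recht certify a decay rate $\rho$ for a discrete-time feedback loop from a weighted integral quadratic constraint (IQC) and a strict frequency-domain inequality. We show that the inequality may be non-strict, provided the multiplier has summable Fourier coefficients and meets a nondegeneracy condition that strictness implies. We then consider a strictly proper plant and the class of all operators satisfying $r$ rational IQCs, each definite of positive--negative type on the channels it involves. Under mild rank assumptions, a non-strict inequality is necessary and sufficient for uniform decay at rate $\rho$. When it fails by an arbitrarily small margin, the worst-case state lies between constant multiples of $k^{p/2}\rho^k$ and $k^p\rho^k$. The exponent $p$ is a rational number in $[0,r-1]$ determined by a semidefinite program, and every such number occurs. The order $k^p\rho^k$ is exact when the uncertainty acts on at least $2r$ copies of the plant. We also prove that, for one nonlinearity with finite slope bounds, the infimum of the rates certified by noncausal Zames--Falb multipliers is itself a valid rate.
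\end{abstract}

\section{Introduction}

Integral quadratic constraints (IQCs)~\cite{MR} reduce the stability analysis of an uncertain feedback loop to a frequency-domain inequality (FDI) for its linear part. Boczar, Lessard, Packard and Recht~\cite{BLPR} introduced an exponential weight into this test. If their FDI holds with a margin $\epsilon>0$, then the state obeys $|x_k|\le c\rho^k|x_0|$.

A positive margin also makes $\rho^{-k}x_k$ square summable. The test therefore cannot certify a rate that some trajectory attains. Optimizing over $\rho$ drives the margin to zero, and at the limiting rate one learns only that $|x_k|\le\rho^k\exp(o(k))$.

In this paper, we extend the test to zero and negative margins. Theorem~\ref{thm:main} allows $\epsilon=0$ for multipliers with summable Fourier coefficients, under a nondegeneracy condition. It contains the main theorem of~\cite{BLPR}. Theorem~\ref{thm:law} treats strictly proper plants and finite families of \emph{regular} IQCs (Definition~\ref{def:reg}), under the rank assumptions~\eqref{eq:assume}. For the class of all operators satisfying these IQCs, it gives a necessary and sufficient condition for uniform decay at rate $\rho$. It also shows that the worst case of $\rho^{-k}|x_k|$ is bounded, grows polynomially, or grows exponentially. With enough copies of the plant, the polynomial order is exactly the one certified by the FDI with margin $-1/k$.

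\paragraph{A special case.}
Gradient descent with step $2/(L+m)$ on an $m$-strongly convex, $L$-smooth function has error dynamics $x_{k+1}=u_k$ with $|u_k|\le\rho|x_k|$, where $\rho=(L-m)/(L+m)$. Here $G(z)=1/z$ and the multiplier is $\diag(\rho^2,-1)$. The rate $\rho$ clearly holds, yet the FDI is an equality at every frequency.

One cannot simply delete $\epsilon$ from the general theorem. Section~\ref{sec:ex} gives a loop whose FDI is strict except at two frequencies and whose true rate is $2\rho$. Our approach is to reduce the loop to a small-gain loop of gain one. Its $\ell_2$ gain may be infinite, but its gain from $\ell_1$ to $\ell_\infty$ is finite, and this is enough to control the response to an initial condition.

Section~\ref{sec:prelim} fixes notation, Section~\ref{sec:main} proves the zero-margin theorem, and Section~\ref{sec:comp} explains how to check its hypotheses. Section~\ref{sec:law} gives the converse and the polynomial correction. Sections~\ref{sec:lib} and~\ref{sec:ex} treat specific multipliers and examples. The longer proofs are in the Appendix.

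\paragraph{Related work.}
The weighted FDI has been developed for continuous time~\cite{HS}, for noncausal Zames--Falb multipliers~\cite{Freeman,ZSC,MSE}, and for unbounded open loops~\cite{KSZ}. The frequency-domain tests in this line of work assume a positive margin.

Non-strict linear matrix inequalities (LMIs) are known to certify rates when the constraints hold on every finite horizon and the Lyapunov matrix is positive definite~\cite{LRP}. The closest work to ours is by Van Scoy and Lessard~\cite{VSL}. They define a spectral radius through such an LMI and prove that it is a valid rate if the optimum is attained. They construct worst-case trajectories under a technical condition, and they note that a Jordan block prevents attainment. Theorem~\ref{thm:law} determines what happens without attainment, in the regular case. Fractional and irregular growth at the critical rate is known for switched linear systems~\cite{PJ,Morris}, which form a different uncertainty class.

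Several of our tools are borrowed. The homotopy argument is from~\cite{MR}, and the use of canonical factorization to obtain finite-horizon constraints is from~\cite{Seiler,SV}. For rational positive--negative multipliers, Theorem~\ref{thm:main} is close to what that factorization and a non-strict LMI give. Triangular factorizations are discussed in~\cite{CS}. Combining waveforms by playing them in succession goes back to the lossless S-procedure~\cite{MT}. Using several copies of the plant to make a multiplier test exact appears in~\cite{KS}, and~\cite{PS} places different frequencies in different coordinate planes to find the asymptotic rate of Nesterov's method.

\section{Notation and preliminaries}\label{sec:prelim}

Signals are real sequences indexed by $k\ge0$ and extended by zero to $k<0$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$, $\|\cdot\|_1$, $\|\cdot\|_\infty$ for the $\ell_2$, $\ell_1$, $\ell_\infty$ norms. The truncation $P_T$ keeps the samples $0,\dots,T$. An operator is \emph{bounded} if it has finite $\ell_2$ gain. The spectral radius of $A$ is $\varrho(A)$. The notation $f\lesssim g$ means $f\le cg$ for a constant $c$, and $f\asymp g$ means $f\lesssim g\lesssim f$.

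Let $\T$ be the unit circle. The Wiener algebra $\W$ consists of the functions $F(z)=\sum_{k\in\mathbb Z}F_kz^{-k}$ on $\T$ with real matrix coefficients and $\|F\|_\W=\sum_k\|F_k\|<\infty$. They act on signals by convolution. Every real-rational function without poles on $\T$ is in $\W$. The causal elements, with $F_k=0$ for $k<0$, form $\W_+$. A \emph{unit} is an element of $\W_+$ with an inverse in $\W_+$.

We study the loop
\begin{equation}\label{eq:loop}
x_{k+1}=Ax_k+Bu_k,\qquad y_k=Cx_k+Du_k,\qquad u=\Delta(y),
\end{equation}
with $G(z)=C(zI-A)^{-1}B+D$. Well-posedness is understood as in~\cite{MR,BLPR}. We use only its consequence that $y\mapsto y-G\Delta(y)$ has a causal inverse, which is automatic if $D=0$.

Fix $\rho\in(0,1)$, and let $\rho_\pm$ multiply the $k$th sample by $\rho^{\pm k}$. The \emph{weighted signals} $\rho_-x,\rho_-y,\rho_-u$ satisfy~\eqref{eq:loop} with $A/\rho$, $B/\rho$ and $\Delta'=\rho_-\circ\Delta\circ\rho_+$. The weighted plant is $G_\rho(z)=G(\rho z)$.

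\begin{defn}[$\rho$-IQC]
A \emph{multiplier} is a bounded Hermitian function $\Pi$ on $\T$. For $w=(y,u)\in\ell_2$, put $\sigma_\Pi(y,u)=\ip{w}{\Pi w}$. An operator $\Delta$ satisfies the \emph{$\rho$-IQC} defined by $\Pi$ if $\Delta'$ is bounded and causal and $\sigma_\Pi(y,\Delta'(y))\ge0$ for all $y\in\ell_2$.
\end{defn}

Our $\Pi(z)$ is written $\Pi(\rho z)$ in~\cite{BLPR}. The result to be improved reads as follows.

\begin{thm}[\cite{BLPR}]\label{thm:old}
Let the realization of $G$ be minimal with $\varrho(A)<\rho$. Suppose that:
\begin{enumerate}[i)]
\item the loop of $G$ and $\tau\Delta$ is well-posed for all $\tau\in[0,1]$;
\item $\tau\Delta$ satisfies the $\rho$-IQC defined by $\Pi$ for all $\tau\in[0,1]$;
\item $\bmat{G_\rho\\I}^*\Pi\bmat{G_\rho\\I}\preceq-\epsilon I$ on $\T$ for some $\epsilon>0$.
\end{enumerate}
Then~\eqref{eq:loop} is exponentially stable with rate $\rho$.
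\end{thm}

We need the following form of a classical factorization theorem.

\begin{lem}\label{lem:GK}
Let $\Omega\in\W$ be Hermitian, and suppose the Toeplitz operator $T_\Omega w=((\Omega w)_k)_{k\ge0}$ is invertible on $\ell_2$. Then $\Omega=\Psi^*J\Psi$, where $\Psi$ is a unit with $\Psi(\infty)=I$ and $J$ is real, symmetric and invertible. Both factors depend continuously on $\Omega$ in the Wiener norm.
\end{lem}
\begin{proof}
By the Gohberg--Krein theorem~\cite[Ch.~VIII]{GF}, $T_\Omega$ is invertible exactly when $\Omega=\Psi_1^*\Psi$ with units $\Psi_1,\Psi$ (a priori with complex coefficients). The factors are unique once $\Psi(\infty)=I$. Uniqueness makes their coefficients real, and comparison with $\Omega=\Psi^*\Psi_1$ gives $\Psi_1=J\Psi$ with $J$ constant and symmetric. The factorization shows that $T_\Omega$ is also invertible on $\ell_1$. The columns of $\Psi^{-1}J^{-1}$ are the images of the unit impulses under $T_\Omega^{-1}$, so continuity follows from continuity of operator inversion.
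\end{proof}

We also use two facts from real algebraic geometry~\cite{BCR,vdD}. A semialgebraic family of nonempty sets has a semialgebraic selection. A semialgebraic real function of $\delta>0$ either vanishes near $0$ or is asymptotic to $c\delta^\alpha$ as $\delta\to0$, with $c\ne0$ and $\alpha\in\mathbb Q$.

\section{Frequency-domain condition}\label{sec:main}

We first work without the weight. Given $G\in\W_+$ and a multiplier $\Pi$, define
\[
W=-\bmat{G\\I}^*\Pi\bmat{G\\I},\qquad S=\Pi_{11}G+\Pi_{12}.
\]
In terms of the residual $e=y-Gu$,
\begin{equation}\label{eq:eu}
\sigma_\Pi(y,u)=\ip{e}{\Pi_{11}e}+2\ip{e}{Su}-\ip{u}{Wu}.
\end{equation}

\begin{defn}
The pair $(G,\Pi)\in\W_+\times\W$ is \emph{admissible} if $W\succeq0$ on $\T$ and, for some $\eta>0$,
\begin{equation}\label{eq:nd}
\ip{u}{Wu}+\sum_{k\ge1}|(Su)_k|^2\ge\eta\|u\|^2\qquad\text{for all }u\in\ell_2.
\end{equation}
\end{defn}

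The condition $W\succeq0$ is the FDI with zero margin. Condition~\eqref{eq:nd} follows from the strict FDI, but it can hold even when $W\equiv0$. It yields a small-gain form of the loop.

\begin{prop}\label{prop:normal}
For an admissible pair there is a unit $\Theta$, depending continuously on the pair, with the following properties. The blocks $\Theta_{11}$ and $\Theta_{22}$ are units. The system $H=\Theta_{12}\Theta_{22}^{-1}$ is strictly causal and has gain at most one. For $y,u\in\ell_2$,
\begin{equation}\label{eq:ab}
\sigma_\Pi(y,u)\le\|a\|^2-\|b\|^2,\qquad\text{where}\quad\bmat{a\\b}=\Theta\bmat{y-Gu\\u}.
\end{equation}
\end{prop}
\begin{proof}
We add a multiple of $\|e\|^2$ to~\eqref{eq:eu} and apply Lemma~\ref{lem:GK}. The details are in Appendix~\ref{app:normal}.
\end{proof}

The next lemma replaces the small-gain theorem when the loop gain is one or larger.

\begin{lem}\label{lem:core}
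Let $H$ be linear and strictly causal with gain at most one, and let $\theta\ge1$. If $\|P_Tb\|\le\theta\|P_T(Hb+g)\|$ for all $T$, then $|b_T|\le\sum_{k=0}^T\theta^{T-k+1}|g_k|$ for all $T$.
\end{lem}
\begin{proof}
Put $h=Hb$, $E_{-1}=0$ and $E_T=\|P_Tb\|^2-\|P_Th\|^2$. Strict causality gives $\|P_Th\|\le\|P_{T-1}b\|$. Hence $|b_T|^2\le E_T$ and $|h_T|^2\le E_{T-1}$. By hypothesis,
\[
E_T\le\sum_{k=0}^T\bigl(\theta^2(|h_k|+|g_k|)^2-|h_k|^2\bigr),
\]
and each summand is nondecreasing in $|h_k|$. Define $m_{-1}=0$ and $m_k=\theta(m_{k-1}+|g_k|)$. If $E_k\le m_k^2$ for $k<T$, then $|h_k|\le m_{k-1}$ for $k\le T$, so $E_T\le\sum_{k\le T}(m_k^2-m_{k-1}^2)=m_T^2$. By induction, $|b_T|\le m_T$.
\end{proof}

We now combine these results. With Section~\ref{sec:law} in mind, we allow a small violation of the IQC.

\begin{prop}\label{prop:bound}
For an admissible pair $(G,\Pi)$ there are $c,\delta_0>0$ with the following property. Let $0\le\delta\le\delta_0$ and let $\Delta$ be bounded and causal. Suppose that, for all $\tau\in[0,1]$, the loop of $G$ and $\tau\Delta$ is well-posed and
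\[
\sigma_\Pi(y,\tau\Delta(y))\ge-\delta\|\tau\Delta(y)\|^2\qquad\text{for all }y\in\ell_2.
\]
Then every solution of $y=Gu+e$, $u=\Delta(y)$ satisfies $|u_k|\le c\exp(c\delta k)\|e\|_1$. The constants can be chosen uniformly on compact sets of admissible pairs.
\end{prop}
\begin{proof}
Let $\beta=\|\Theta^{-1}\|_\W^2$ and $\delta_0=1/(2\beta)$. For a signal $y$, put $u=\tau\Delta(y)$ and define $a,b$ by~\eqref{eq:ab}. Thus
\[
a=N_\tau(y):=\Theta_{11}y+\tau K\Delta(y),\qquad K=\Theta_{12}-\Theta_{11}G.
\]
If $y\in\ell_2$, then $\|b\|^2\le\|a\|^2+\delta\beta(\|a\|^2+\|b\|^2)$. Since $y$ is a bounded linear function of $(a,b)$, we obtain
\begin{equation}\label{eq:soft}
\|b\|\le\theta\|a\|,\qquad\|y\|\le c_0\|a\|,\qquad\theta^2:=\frac{1+\delta\beta}{1-\delta\beta}\le1+4\delta\beta,
\end{equation}
with $c_0$ independent of $\tau$.

Call $\tau$ \emph{good} if $N_\tau(y)\in\ell_2$ implies $y\in\ell_2$. Zero is good because $\Theta_{11}$ is a unit. Suppose $\tau$ is good, and take any signal $y$ and time $T$. Since $\Theta_{12}(\infty)=0$, the sample $a_k$ equals $\Theta_{11}(\infty)(y-Gu)_k$ plus a function of earlier samples. By well-posedness, $(y-Gu)_k$ can be prescribed freely whatever the past. So we can modify $y$ after time $T$ to make $a_k=0$ for all $k>T$. The modified signal lies in $\ell_2$, and~\eqref{eq:soft} and causality give
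\begin{equation}\label{eq:hard}
\|P_Tb\|\le\theta\|P_Ta\|,\qquad\|P_Ty\|\le c_0\|P_TN_\tau(y)\|.
\end{equation}
If $c_0|\tau'-\tau|\,\|K\|_\W\|\Delta\|\le\frac12$, the second inequality implies $\|P_Ty\|\le2c_0\|P_TN_{\tau'}(y)\|$, so $\tau'$ is good. After finitely many steps, $\tau=1$ is good and~\eqref{eq:hard} holds there.

For a solution of the loop, $a=Hb+g$ with $g=(\Theta_{11}-H\Theta_{21})e$. Lemma~\ref{lem:core} gives $|b_k|\le\theta^{k+1}\|g\|_1$. The claim follows from $u=\Theta_{22}^{-1}(b-\Theta_{21}e)$. The final constants involve only the Wiener norms of $\Theta$, $\Theta^{-1}$ and $\Theta_{22}^{-1}$, which are continuous in the pair.
\end{proof}

Our first main result follows.

\begin{thm}[Exponential stability with zero margin]\label{thm:main}
Let $\varrho(A)<\rho$ and $\Pi\in\W$, and form $W$ and $S$ from $(G_\rho,\Pi)$. Suppose that:
\begin{enumerate}[i)]
\item the loop of $G$ and $\tau\Delta$ is well-posed for all $\tau\in[0,1]$;
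\item $\tau\Delta$ satisfies the $\rho$-IQC defined by $\Pi$ for all $\tau\in[0,1]$;
\item $\bmat{G_\rho\\I}^*\Pi\bmat{G_\rho\\I}\preceq0$ on $\T$;
\item the nondegeneracy condition~\eqref{eq:nd} holds.
\end{enumerate}
Then every solution of~\eqref{eq:loop} satisfies $|x_k|\le c\rho^k|x_0|$, where $c$ does not depend on $\Delta$.
\end{thm}
\begin{proof}
The weighted signals satisfy $y=G_\rho u+e$ with $e_k=C(A/\rho)^kx_0$, and $\|e\|_1\lesssim|x_0|$. Proposition~\ref{prop:bound} with $\delta=0$ bounds the weighted input by a multiple of $|x_0|$. Since $A/\rho$ is stable, the same holds for the weighted state.
\end{proof}

\begin{rem}
Theorem~\ref{thm:main} contains Theorem~\ref{thm:old} even when $\Pi\notin\W$. Indeed, if $W\succeq\epsilon I$, then~\eqref{eq:eu} gives $\sigma_\Pi(y,u)\le c\|y-G_\rho u\|^2-\frac\epsilon2\|u\|^2$ for some $c$. The right-hand side defines a rational multiplier that satisfies ii)--iv).
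\end{rem}

\section{Computation}\label{sec:comp}

Condition~\eqref{eq:nd} can usually be verified by inspection.

\begin{prop}\label{prop:check}
Let $(G,\Pi)\in\W_+\times\W$ satisfy $W\succeq0$, and put $D=G(\infty)$. The pair is admissible in each of the following cases.
\begin{enumerate}[(a)]
\item $\Pi\bmat{G\\I}$ has full column rank everywhere on $\T$, and $W(z)\succ0$ for at least one $z\in\T$.
\item $\Pi_{11}\succ0$ and $\bmat{D\\I}^*\Pi\bmat{D\\I}\prec0$ everywhere on $\T$.
\end{enumerate}
\end{prop}
\begin{proof}
In case (b), replacing $y$ by $y-Du$ leaves $W$, $S$ and $\Pi_{11}$ unchanged, so we may take $D=0$. Then $\Pi_{11}\succ0\succ\Pi_{22}$ and $\Pi$ is nonsingular. In both cases, therefore,
\[
\Pi\bmat{G\\I}=\bmat{S\\-W-G^*S}
\]
has full column rank, and so $W+S^*S\succ0$ on $\T$. The left-hand side of~\eqref{eq:nd} equals $\ip{u}{(W+S^*S)u}-\sum_{k\le0}|(Su)_k|^2$. The map $u\mapsto((Su)_k)_{k\le0}$ is compact, as one sees by truncating the Fourier series of $S$. Our nonnegative form is thus a compact perturbation of a coercive one. It suffices to show that it vanishes only at $u=0$.

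Suppose it vanishes at $u$. Then $Wu=0$ and $Su$ is supported on $k\le0$. In case (a), the $z$-transform of $u$ is a Hardy-space function vanishing almost everywhere on an arc, so $u=0$. In case (b), $y=Gu$ is supported on $k\ge1$ and $G^*Su$ on $k\le-1$. Hence
\[
0=\ip{y}{Su}+\ip{u}{G^*Su}=\ip{y}{\Pi_{11}y}-\ip{u}{\Pi_{22}u},
\]
which again forces $u=0$.
\end{proof}

For a nonsingular multiplier, then, strictness of the FDI is needed at just one frequency.

For rational $\Pi$, write the left-hand side of iii) as $\bmat{(zI-\hat A)^{-1}\hat B\\I}^*\hat M\bmat{(zI-\hat A)^{-1}\hat B\\I}$, with $\hat A$ stable and $(\hat A,\hat B)$ controllable. By the non-strict KYP lemma~\cite{Rantzer}, iii) holds if and only if some symmetric $P$ satisfies
\begin{equation}\label{eq:lmi}
\bmat{\hat A^\tp P\hat A-P&\hat A^\tp P\hat B\\\hat B^\tp P\hat A&\hat B^\tp P\hat B}+\hat M\preceq0.
\end{equation}

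\section{Decay laws from negative margins}\label{sec:law}

With several IQCs, one searches over nonnegative combinations of the multipliers. The ratios of the coefficients may diverge as the margin approaches zero. We show that the speed of this divergence governs the worst-case trajectory.

\begin{defn}\label{def:reg}
A multiplier is \emph{regular} if it equals $\diag(L,R)^\tp\,\Pi^0\diag(L,R)$, where $L,R$ are constant real matrices and $\Pi^0\in\W$ is rational with $\Pi^0_{11}\succ0\succ\Pi^0_{22}$ on $\T$.
\end{defn}

For example, $L$ and $R$ may select the signals of one block of a structured uncertainty. Fix regular multipliers $\Pi_1,\dots,\Pi_r$ with data $(L_l,R_l,\Pi_l^0)$, and assume
\begin{equation}\label{eq:assume}
\varrho(A)<\rho,\qquad D=0,\qquad B\ne0,\qquad L_lC\ne0\ \text{ for all }l,\qquad\bigcap_l\ker R_l=\{0\}.
\end{equation}
The loop with $d$ \emph{copies} is obtained by tensoring all matrices and multipliers with $I_d$; the operator $\Delta$ may couple the copies. The original loop is the case $d=1$. For fixed $d$, define the worst-case overshoot
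\[
\gamma_k=\sup\bigl\{\rho^{-k}|x_k|\;:\;|x_0|\le1,\ \Delta\text{ satisfies all $r$ $\rho$-IQCs}\bigr\}.
\]
Put $\Phi_l=\bmat{G_\rho\\I}^*\Pi_l\bmat{G_\rho\\I}$ and $\Lambda(\lambda)=\sum_l\lambda_lR_l^\tp R_l$. For $\delta\ge0$, the cost of a certificate with margin $-\delta$ is
\begin{equation}\label{eq:kappa}
\kappa(\delta)=\min\Bigl\{\sum_l\lambda_l\;:\;\lambda\ge0,\quad\Lambda(\lambda)\succeq B^\tp B,\quad\sum_l\lambda_l\Phi_l\preceq\delta\Lambda(\lambda)\text{ on }\T\Bigr\},
\end{equation}
with $\kappa(\delta)=\infty$ if there is no feasible point. By~\eqref{eq:lmi} this is a semidefinite program, and it does not depend on $d$. The function $\kappa$ is nonincreasing and, since $B\ne0$, bounded away from zero.

\begin{prop}\label{prop:upper}
Assume~\eqref{eq:assume} and fix $d$. There are $c,\delta_0>0$ such that $\gamma_k^2\le c\exp(c\delta k)\,\kappa(\delta)$ for all $k$ and all $\delta\in[0,\delta_0]$.
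\end{prop}
\begin{proof}
We work with weighted signals and suppress $\otimes I_d$. Let $\lambda$ be feasible in~\eqref{eq:kappa}, with $\delta\le1$. Write $\Lambda(\lambda)=U^\tp U$ and $\sum_l\lambda_lL_l^\tp L_l=Y^\tp Y$, with $U,Y$ of full row rank. Using pseudoinverses, put
\[
\tilde L_l=\sqrt{\lambda_l}L_lY^\dagger,\qquad\tilde R_l=\sqrt{\lambda_l}R_lU^\dagger,\qquad
\tilde\Pi=\sum_l\diag(\tilde L_l,\tilde R_l)^\tp\Pi_l^0\diag(\tilde L_l,\tilde R_l).
\]
Then $\sum_l\lambda_l\sigma_{\Pi_l}(y,u)=\sigma_{\tilde\Pi}(Yy,Uu)$ and
\begin{equation}\label{eq:iso}
\sum_l\tilde L_l^\tp\tilde L_l=I,\qquad\sum_l\tilde R_l^\tp\tilde R_l=I.
\end{equation}
Thus $\tilde\Pi$ is bounded, with $\tilde\Pi_{11}\succeq\mu I$ and $\tilde\Pi_{22}\preceq-\mu I$, for bounds and $\mu>0$ independent of $\lambda$. Applied to $v\in\ker U$, the FDI in~\eqref{eq:kappa} gives $YG_\rho v=0$. Hence $YG_\rho=\tilde GU$ with $\tilde G=YG_\rho U^\dagger$, and
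\begin{equation}\label{eq:scaled}
\bmat{\tilde G\\I}^*\tilde\Pi\bmat{\tilde G\\I}\preceq\delta I.
\end{equation}

Consider all pairs $(\tilde G,\tilde\Pi-\delta\diag(0,I))$ such that $\delta\in[0,1]$, \eqref{eq:iso} and~\eqref{eq:scaled} hold, and the entries of $\tilde G$ lie in the real span of those of $G_\rho$. Only finitely many matrix sizes arise. For each size, this set is closed in a finite-dimensional space. It is bounded because $\tilde\Pi_{11}\succeq\mu I$ in~\eqref{eq:scaled}. Its elements are admissible by Proposition~\ref{prop:check}(b). So Proposition~\ref{prop:bound} applies with constants independent of $\lambda$ and $\delta$.

Fix a trajectory $(x,y,u)$ and a time $k$, and define
\[
\tilde\Delta(v)=U\Delta'\bigl(Y^\dagger v+(I-Y^\dagger Y)P_ky\bigr).
\]
This operator is causal and satisfies $\sigma_{\tilde\Pi}(v,\tilde\Delta(v))\ge0$ on $\ell_2$. It is therefore bounded, since $\tilde\Pi_{22}\preceq-\mu I$. The same inequality holds for $\tau\tilde\Delta$ by concavity in $\tau$. Up to time $k$, the signals $(Yy,Uu)$ coincide with the solution of the loop of $\tilde G$ and $\tilde\Delta$ with $e_j=YC(A/\rho)^jx_0$. For $j\le k$ we obtain
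\[
|Bu_j|\le|Uu_j|\lesssim\exp(c\delta k)\Bigl(\sum_l\lambda_l\Bigr)^{1/2}|x_0|.
\]
The claim follows because $A/\rho$ is stable and $\kappa$ is bounded away from zero.
\end{proof}

Taking $\delta=1/k$ gives $\gamma_k^2\lesssim\kappa(1/k)$. Our second main result provides the converse.

\begin{thm}[Decay at the critical rate]\label{thm:law}
Let $\Pi_1,\dots,\Pi_r$ be regular, assume~\eqref{eq:assume}, and fix $d\ge1$.
\begin{enumerate}[(a)]
\item If $\kappa(\delta)=\infty$ for some $\delta>0$, then $\limsup_k\gamma_k^{1/k}>1$.
\item Otherwise, $\kappa(\delta)\asymp\delta^{-2p}$ as $\delta\to0$ for a rational $p\in[0,r-1]$. As $k\to\infty$,
\[
k^{p/2}\lesssim\gamma_k\lesssim k^p,\qquad\text{and}\qquad\gamma_k\asymp\sqrt{\kappa(1/k)}\asymp k^p\quad\text{if }d\ge2r.
\]
\item We have $\sup_k\gamma_k<\infty$ if and only if~\eqref{eq:kappa} is feasible at $\delta=0$.
\end{enumerate}
\end{thm}
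\begin{proof}
In case (b), $\kappa$ is semialgebraic, positive and nonincreasing. So $\kappa(\delta)\asymp\delta^{-2p}$ for a rational $p\ge0$, and Proposition~\ref{prop:upper} gives the upper bound. Appendix~\ref{app:lower} proves (a) and the lower bounds. Appendix~\ref{app:p} shows that $p\le r-1$.

Sufficiency in (c) is Proposition~\ref{prop:upper} with $\delta=0$. Conversely, if $\gamma_k$ is bounded, then (b) holds with $p=0$. The minimizers in~\eqref{eq:kappa} then remain bounded as $\delta\to0$, and any limit point is feasible at $\delta=0$.
\end{proof}

The lower bounds concern the class of all operators that satisfy the IQCs, and the operator used may depend on $k$. For a smaller class, such as static nonlinearities, only the upper bounds carry over.

\section{IQC library}\label{sec:lib}

Norm bounds are regular, and so is the delay multiplier of~\cite{BLPR} with a rational positive definite scaling. The same is true of finite sectors and rational Zames--Falb multipliers after a loop shift that centers the interval of slopes at zero. For Zames--Falb multipliers, Theorem~\ref{thm:main} also handles the entire infinite-dimensional class.

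Let $\mathcal M_\rho$ be the set of functions $M(z)=1-\sum_{j\ne0}h_jz^{-j}$ with
\[
h_j\ge0,\qquad\sum_jh_j\rho^j\le1,\qquad\sum_jh_j\rho^{-j}\le1.
\]
These are the conditions of~\cite{MSE}, with infinitely many taps allowed. The class contains the causal multipliers with nonnegative taps of~\cite{BLPR}.

\begin{cor}[The limiting Zames--Falb rate holds]
Let $G$ be scalar and nonconstant with a minimal realization, and let $\nu>0$ satisfy $\nu|D|<1$. Suppose there exists $\rho\in(\varrho(A),1)$ such that
\begin{equation}\label{eq:zf}
\re\bigl[(1+\nu G_\rho)^*M(1-\nu G_\rho)\bigr]>0\ \text{ on }\T\quad\text{for some }M\in\mathcal M_\rho,
\end{equation}
and let $\rho_\star$ be the infimum of these $\rho$. Then there is $c$ such that $|x_k|\le c\rho_\star^k|x_0|$ for every $d$ and every feedback $u_k=\phi(y_k)$, where $\phi:\R^d\to\R^d$ is a $\nu$-Lipschitz gradient with $\phi(0)=0$.
\end{cor}

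For $d=1$, these are all nonlinearities through the origin with slopes in $[-\nu,\nu]$.

\begin{proof}
We first recall why the IQC holds. Let $\phi=\nabla f$ with $f(0)=0$, and put $y^\pm=\nu y\pm\phi(y)$. The function $f_1=f+\frac\nu2|\cdot|^2$ is convex and $2\nu$-smooth. So $g=2\nu f_1^*-\frac12|\cdot|^2$ is convex, where the star denotes the convex conjugate. Moreover $y^-\in\partial g(y^+)$ and $g,g^*\ge0$. For $\rho_-y\in\ell_2$, put $\Gamma_+=\sum_k\rho^{-2k}g(y_k^+)$ and $\Gamma_-=\sum_k\rho^{-2k}g^*(y_k^-)$. The Fenchel--Young inequality, which is an equality at lag zero, gives
\[
\ip{\rho_-y^+}{M\rho_-y^-}\ge\Bigl(1-\sum_jh_j\rho^j\Bigr)\Gamma_++\Bigl(1-\sum_jh_j\rho^{-j}\Bigr)\Gamma_-\ge0.
\]
This is a $\rho$-IQC for $\phi$, and likewise for $\tau\phi$. Its FDI is~\eqref{eq:zf}.

Take a nonincreasing sequence $\rho_i\to\rho_\star$ and multipliers $M_i$ satisfying~\eqref{eq:zf}. Their taps obey $\sum_jh_j(\rho_i^j+\rho_i^{-j})\le2$. Hence
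\[
\sum_jh_j\le q:=\frac2{\rho_1+\rho_1^{-1}}<1,\qquad\sum_{|j|\ge N}h_j\le2\rho_1^N.
\]
So a subsequence converges in $\W$ to some $M$ with $|M-1|\le q$. Wherever $|\nu G_{\rho_i}|>1$, inequality~\eqref{eq:zf} gives $(1-q)(|\nu G_{\rho_i}|^2-1)\le2|\nu G_{\rho_i}|$. By the maximum principle, $G$ is bounded on $|z|>\rho_\star$. Since $G$ has a pole of modulus $\varrho(A)$, it follows that $\rho_\star>\varrho(A)$.

We may now pass to the limit: $M\in\mathcal M_{\rho_\star}$, and~\eqref{eq:zf} holds non-strictly at $\rho_\star$. The two quantities in Proposition~\ref{prop:check}(b) are $\nu^2\re M>0$ and $(\nu^2D^2-1)\re M<0$. Well-posedness follows from $\nu|D|<1$, so Theorem~\ref{thm:main} applies. The constant is independent of $d$ because tensoring $\Theta$ with $I_d$ preserves all the norms involved.
\end{proof}

\section{Examples}\label{sec:ex}

\paragraph{Nondegeneracy cannot be dropped.}
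Let $G(z)=\rho/z$, $\Delta(y)=2y$ and
\[
\Pi=\bmat{0&z-z^{-1}\\z^{-1}-z&0}.
\]
Every real gain satisfies this IQC with equality, and $W(e^{i\omega})=4\sin^2\omega$. Conditions i)--iii) of Theorem~\ref{thm:main} hold, and the FDI is strict except at $z=\pm1$. Nevertheless, $x_k=(2\rho)^kx_0$.

\paragraph{The sum in~\eqref{eq:nd} must start at $k=1$.}
Keep the same plant and take $\sigma_\Pi(y,u)=2\ip{y-G_\rho u}{u}$. Then $\Pi$ is nonsingular, $W=0$ and $S=1$, so~\eqref{eq:nd} would hold if the sum included $k=0$. Let $\Delta'(y)_k=2y_k$ if $y_j=2y_{j-1}$ for all $1\le j\le k$, and let $\Delta'(y)_k=0$ otherwise. With $u=\tau\Delta'(y)$, each product $(y_k-u_{k-1})u_k$ is nonnegative. So i)--iii) hold, and again $x_k=(2\rho)^kx_0$.

\paragraph{Every rational exponent occurs.}
Let $r\ge2$, and impose the weighted norm bound $\|u^{(l)}\|\le\|y^{(l)}\|$ on each of $r$ scalar channels. Choose integers $m\ge1$ and $0\le s\le2m$, and write $t=|\sin(\omega/2)|$. By the Fej\'er--Riesz theorem, there is a real polynomial $g$ in $z^{-1}$, without constant term, such that $|g(e^{i\omega})|^2=1-t^{2m}$. Take a minimal realization of the plant with
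\[
G_\rho(z)=g(z)I_r+z^{-1}\Bigl(\frac{1-z^{-1}}2\Bigr)^sN,
\]
where $N$ has ones on the subdiagonal and zeros elsewhere. Then~\eqref{eq:assume} holds.

Here $\Lambda=\diag(\lambda)$. No column of $B$ is zero, so up to constant factors the constraint $\Lambda\succeq B^\tp B$ amounts to $\min_l\lambda_l\ge1$. The FDI in~\eqref{eq:kappa} reads $\|\Lambda^{1/2}G_\rho\Lambda^{-1/2}\|\le\sqrt{1+\delta}$ on $\T$. Put $\chi=\max_l(\lambda_{l+1}/\lambda_l)^{1/2}$. A $2\times2$ submatrix and the triangle inequality give
\[
|g|+\tfrac12\chi t^s\le\|\Lambda^{1/2}G_\rho\Lambda^{-1/2}\|\le|g|+\chi t^s.
\]
Since $\sqrt{1+\delta}-|g|\asymp\delta+t^{2m}$, the FDI amounts, up to constants, to
\[
\chi\lesssim\inf_{0<t\le1}\frac{\delta+t^{2m}}{t^s}\asymp\delta^{1-s/(2m)}.
\]
The cheapest weights form a geometric progression, and we find
\[
p=(r-1)\Bigl(1-\frac s{2m}\Bigr).
\]
This takes every rational value in $[0,r-1]$. For instance, with at least four copies, the plant
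\[
G_\rho(z)=\frac1{2z^2}\bmat{z+1&0\\z-1&z+1}
\]
has worst-case state of exact order $\sqrt k\,\rho^k$.

\section{Conclusion}

The weighted IQC test remains valid with zero margin under the nondegeneracy condition~\eqref{eq:nd}. For regular families satisfying~\eqref{eq:assume}, the zero-margin test characterizes uniform decay at rate $\rho$ for any number of copies. Negative margins give the exact polynomial correction when $d\ge2r$. For $d<2r$ we have only bounded that correction between $k^{p/2}$ and $k^p$, and we leave its exact order open.

\appendix
\section{Appendix}

\subsection{Proof of Proposition~\ref{prop:normal}}\label{app:normal}

Put
\[
\Omega=\bmat{\Pi_{11}+(1+\|\Pi\|_\W)I&S\\S^*&-W}.
\]
Then $\Omega_{11}\succeq I$, and $\sigma_\Pi(y,u)\le\sigma_\Omega(y-Gu,u)$ by~\eqref{eq:eu}. The Schur complement of $T_{\Omega_{11}}$ in $T_\Omega$ is $-T_W-T_S^*T_{\Omega_{11}}^{-1}T_S$, which is uniformly negative by~\eqref{eq:nd}. So $T_\Omega$ is invertible, and Lemma~\ref{lem:GK} gives $\Omega=\Psi^*J\Psi$.

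We claim that $J_{11}\succ0\succ J_{22}$. Given a vector $v\ne0$, let $w=(e,u)$ be the response of $\Psi^{-1}$ to the impulse $v$ at time zero. Then $w_0=v$, $\sigma_\Omega(w)=v^\tp Jv$, and $\Omega w$ is supported on $k\le0$. Consequently,
\[
\sigma_\Omega(w+w')=v^\tp Jv+\sigma_\Omega(w')\qquad\text{whenever }w'\in\ell_2\text{ and }w'_0=0.
\]
If $v=(v_1,0)$, take $w'=(0,-u)$. This gives $v^\tp Jv\ge\sigma_\Omega(e,0)\ge\|e\|^2>0$. If $v=(0,v_2)$, let $s$ be the restriction of $Su$ to $k\ge1$, and let $t=1/\|\Omega_{11}\|_\W$. Taking $w'=(-e-ts,0)$ gives
\[
v^\tp Jv\le\sigma_\Omega(-ts,u)\le-t\|s\|^2-\ip{u}{Wu}<0,
\]
by~\eqref{eq:nd}. This proves the claim.

Completing the square, $J=F^\tp\diag(I,-I)F$ with
\[
F=\bmat{(J_{11}-J_{12}J_{22}^{-1}J_{21})^{1/2}&0\\-(-J_{22})^{-1/2}J_{21}&(-J_{22})^{1/2}}.
\]
The unit $\Theta=F\Psi$ is continuous in the pair, satisfies~\eqref{eq:ab}, and has $\Theta_{12}(\infty)=0$. On $\T$,
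\[
\Theta_{11}^*\Theta_{11}-\Theta_{21}^*\Theta_{21}\succeq I,\qquad\Theta_{22}^*\Theta_{22}-\Theta_{12}^*\Theta_{12}=W\succeq0.
\]
By the first relation, $\Theta_{11}$ is invertible on $\T$ and $\|\Theta_{21}\Theta_{11}^{-1}\|<1$. By the second, $\ker\Theta_{22}\subseteq\ker\Theta_{12}$. Since $\Theta$ is invertible, so is $\Theta_{22}$, and $\|H\|\le1$ on $\T$. Finally,
\[
\det\Theta=\det\Theta_{11}\,\det\Theta_{22}\,\det(I-H\Theta_{21}\Theta_{11}^{-1}).
\]
The left-hand side has winding number zero. So does the last factor, as one sees by scaling $H$ to zero. As functions of $z^{-1}$, the determinants of $\Theta_{11}$ and $\Theta_{22}$ are analytic in the unit disk, so their winding numbers count their zeros there. Both counts must vanish. By Wiener's lemma, $\Theta_{11}$ and $\Theta_{22}$ are units.\qed

\subsection{Lower bounds in Theorem~\ref{thm:law}}\label{app:lower}

All signals here are weighted, and implied constants depend only on the problem data and $d$. We construct an input that accumulates a surplus in every IQC and then spends it in one pulse.

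\subsubsection{Realizing a trajectory}

Each $\Pi_l^0$ has a triangular factorization
\[
\Pi_l^0=\bmat{\Xi_1&\Xi_2\\0&\Xi_3}^*\bmat{I&0\\0&-I}\bmat{\Xi_1&\Xi_2\\0&\Xi_3}
\]
with stable proper rational blocks. To obtain it, take a spectral factorization $\Pi^0_{l,11}=X^*X$ and put $K=(X^*)^{-1}\Pi^0_{l,12}$. Choose a stable scalar all-pass function $\psi$ that makes $\psi K$ stable and proper. Set $\Xi_1=\psi X$ and $\Xi_2=\psi K$, and let $\Xi_3$ be a spectral factor of $K^*K-\Pi^0_{l,22}\succ0$.

For a trajectory of the plant, put $a^l=\Xi_1L_ly+\Xi_2R_lu$ and $b^l=\Xi_3R_lu$. Define the surplus and the past peak by
\[
s_l(t)=\sum_{k<t}\bigl(|a_k^l|^2-|b_k^l|^2\bigr),\qquad m_l(t)=\max_{k<t}|R_lu_k|^2.
\]

\begin{lem}\label{lem:real}
There is $c_1$ with the following property. Suppose a plant trajectory has finitely supported input, $y_0\ne0$, and $s_l(t)\ge c_1m_l(t)$ for all $l$ and $t$. Then $u=\Delta'(y)$ for an operator $\Delta$ satisfying all the $\rho$-IQCs.
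\end{lem}
\begin{proof}
Set $\Delta'(v)_k=u_k$ if $P_kv=P_ky$, and $\Delta'(v)_k=0$ otherwise. This operator is causal, with gain at most $\|u\|/|y_0|$. Given $v\in\ell_2$, let $t$ be the first time at which $v$ differs from $y$. If $v=y$, take $t$ beyond the support of $u$. Before time $t$ the filtered signals are those of the trajectory. From time $t$ on, $b^l$ is the decaying response of $\Xi_3$ to past inputs, so its remaining energy is at most $c_1m_l(t)$ for a suitable $c_1$. Hence $\sigma_{\Pi_l}(v,\Delta'(v))\ge s_l(t)-c_1m_l(t)\ge0$.
\end{proof}

\subsubsection{One stage of the input}

A \emph{pattern} is a list of $J\le r+1$ pairs $(z_j,v_j)$, where $z_j\in\T$ and $v_j$ is a complex input vector for one copy. Associate with it
\[
F_l=\sum_jv_j^*\Phi_l(z_j)v_j,\qquad Q_l=\sum_j|R_lv_j|^2.
\]
In the next lemma, the error for the $l$th IQC involves only quantities belonging to that IQC. This matters because different channels will have very different sizes.

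\begin{lem}\label{lem:stage}
There is $c_2$ with the following property. Let the input be given before time $t$, and fix a pattern, a weight $w>0$ and an integer $N\ge1$. The input can be continued over a stage of length $2JN^2$, or of length $N$ if $d\ge2J$, with $|R_lu_k|^2\le wQ_l/N$, in such a way that
\begin{align*}
s_l-s_l(t)&\ge w\min(F_l,0)-E_l&&\text{throughout the stage},\\
s_l-s_l(t)&\ge wF_l-E_l&&\text{at its end},
\end{align*}
where $E_l=c_2\bigl(m_l(t)+w(Q_l+|F_l|)/N\bigr)$.
\end{lem}
\begin{proof}
Consider the $2J$ waves $\re(z_j^kv_j)$ and $\im(z_j^kv_j)$, each played on a window of $N$ samples. If $d\ge2J$, play them simultaneously in different copies, scaled by $\sqrt{w/N}$. For general $d$, play them in succession in the first copy, scaled by $\sqrt w/N$, and repeat this round $N$ times. In either case there are $M\in\{1,N\}$ rounds, and the squared scale is $w/(MN)$. Fix $l$ and drop it from $a^l,b^l$.

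\emph{Steady state.} On each window, let $\alpha$ and $\beta$ be the steady-state responses of $a$ and $b$ to its wave, in the copy where it is played. The responses to $z_j^kv_j$ are $z_j^k\hat a_j$ and $z_j^k\hat b_j$, where
\[
|\hat a_j|^2-|\hat b_j|^2=v_j^*\Phi_l(z_j)v_j,\qquad|\hat b_j|\lesssim|R_lv_j|.
\]
Adding real and imaginary parts, the steady state contributes exactly $wF_l/N$ per sample in the simultaneous case, and per round in the successive case. An unfinished round in the successive case contributes at least $-O(wQ_l/N)$. Also $\sum_j|\hat a_j|^2\lesssim|F_l|+Q_l$, so the sum of $\|\alpha\|_\infty^2$ over all windows is $O(w(Q_l+|F_l|)/N)$.

\emph{Transients in $a$.} On a window, $\xi=a-\alpha$ is a free response of a fixed stable system, of order $n'$ say. On any initial segment of the window, $\|\xi\|_1\le c\|\xi\|$ with $c$ fixed. For segments of length at most $n'$, this is Cauchy--Schwarz. For longer ones, the first $n'$ samples determine the whole summable response linearly, by Cayley--Hamilton. Therefore, on any such segment,
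\[
\|a\|^2\ge\|\alpha\|^2-2c\|\alpha\|_\infty\|\xi\|+\|\xi\|^2\ge\|\alpha\|^2-c^2\|\alpha\|_\infty^2,
\]
whatever the state at the start of the window. In unused copies we simply use $|a_k|^2\ge0$.

\emph{Transients in $b$.} Put $q^2=wQ_l/(MN)$. Write $b=b'+b''$, where $b''$ is the response to inputs before time $t$. The impulse response of $\Xi_3$ decays exponentially, and each window has two ends. Hence, from time $t$ on,
\[
\|b'\|_\infty+\|\beta\|_\infty\lesssim q,\qquad\|b'-\beta\|_1\lesssim Mq,\qquad\|b''\|_1\lesssim\sqrt{m_l(t)}.
\]
On any initial segment of the stage, it follows that $\|b'\|^2\le\|\beta\|^2+O(Mq^2)$ and $\|b\|^2\le\|b'\|^2+O(q^2+m_l(t))$. Since $Mq^2=wQ_l/N$, adding the estimates proves the lemma.
\end{proof}

\subsubsection{The polynomial case}

Suppose $\kappa(\delta)<\infty$ for all $\delta>0$. By Carath\'eodory's theorem for cones, the vectors $F-\delta Q\in\R^r$ of patterns with $J=r$ form a convex cone. Consider the convex program
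\[
\sup\bigl\{\tr(BZB^\tp)\;:\;Z\succeq0,\quad1+F_l-\delta Q_l\ge\tr(R_lZR_l^\tp)\text{ for all }l\bigr\}
\]
over $Z$ and this cone. Its Lagrange dual is~\eqref{eq:kappa}. The choice $Z=0$ with the zero pattern satisfies the $r$ inequalities strictly, so the value is $\kappa(\delta)$. Let $n_u$ be the number of inputs of one copy. Keeping the best rank-one term of a nearly optimal $Z$, we obtain a pattern and a real vector $\zeta$ with
\begin{equation}\label{eq:dual}
|B\zeta|^2\ge\frac{\kappa(\delta)}{2n_u},\qquad f_l(\delta):=2+F_l\ge1+\delta Q_l+|R_l\zeta|^2.
\end{equation}
In particular $F_l\ge-1$ and $|F_l|\le f_l$. Choose these data semialgebraically in $\delta$. Since $f_l\ge1$, each $f_l$ is asymptotic to a nonpositive power of $\delta$, up to a positive factor. So there are $i_0\ge0$ and $K\ge2$ such that
\[
\tfrac12\le f_l(2^{-i})/f_l(2^{-i+1})\le\tfrac K2\qquad\text{for all }i>i_0\text{ and all }l.
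\]

Start from a unit vector $x_0$ in the first copy with $L_lCx_0\ne0$ for all $l$. With zero input, $s_l(t)$ increases to $\sigma_{\Pi_l}(y,0)>0$. Apply zero input until a time $t_0$ at which every $s_l$ is at least some $s^0>0$.

Next run stages $i=i_0,\dots,I$. Stage $i$ uses the pattern for $\delta=2^{-i}$, the weight $w_i=w2^{i-I}$, and $N=N_*2^i$. Here $N_*$ is a large integer, and $w>0$ satisfies $8w\le s^0$ and $wf_l(2^{-i_0})\le s^0$ for all $l$. Neither depends on $I$. Fix $l$ and put $V_i=w_if_l(2^{-i})$. Then
\[
V_{i-1}\le V_i\le KV_{i-1}\quad(i>i_0),\qquad V_{i_0}\le s^0,\qquad2\sum_iw_i\le s^0/2.
\]
By~\eqref{eq:dual}, through the end of stage $i$ we have $m_l\le V_i/N_*$, and in that stage $E_l\le3c_2V_i/N_*$. Moreover $w_iF_l=V_i-2w_i$ and $w_i\min(F_l,0)\ge-w_i$.

Take $N_*\ge2K(c_1+3c_2)$. Lemma~\ref{lem:stage} and induction show that, at the end of stage $i$,
\[
s_l\ge s^0-2\sum_{j\le i}w_j+\tfrac12V_i.
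\]
During stage $i$, we use $V_{i-1}\ge V_i/K$ if $i>i_0$, and $s^0\ge V_{i_0}$ if $i=i_0$. This gives
\[
s_l\ge\frac{V_i}{2K}-\frac{3c_2V_i}{N_*}\ge\frac{c_1V_i}{N_*}\ge c_1m_l.
\]

Let $k$ be any time such that the stages use only samples before $k-1$. After them, apply zero input except for the pulse $u_{k-1}=\pm\sqrt{w/N_*}\,\zeta(2^{-I})$ in the first copy. By~\eqref{eq:dual}, $m_l\le V_I/N_*$ for all time. The energy of $b^l$ after the last stage is therefore at most $c_3V_I/N_*$, for a constant $c_3$. If also $N_*\ge2(c_1+c_3)$, then $s_l\ge c_1m_l$ for all time, and Lemma~\ref{lem:real} applies. For one of the two signs, $|x_k|\ge|Bu_{k-1}|$. Hence
\[
\gamma_k^2\gtrsim\kappa(2^{-I})\asymp2^{2pI}.
\]
The stages take $O(2^I)$ steps if $d\ge2r$, and $O(4^I)$ steps for any $d$. For large $k$ we can thus choose $2^I\asymp k$ in the first case and $2^I\asymp\sqrt k$ in the second. This proves the lower bounds in (b).

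\subsubsection{The exponential case}

Suppose $\kappa(\delta)=\infty$ for some $\delta>0$. Consider the convex hull of the vectors $(v^*\Phi_l(z)v-\delta|R_lv|^2)_l$ with $|v|=1$ and $z\in\T$. If this compact set missed the nonnegative orthant, some $\lambda\ge0$ would be strictly negative on it. By compactness we could take all $\lambda_l>0$. Then $\Lambda(\lambda)\succ0$, and a multiple of $\lambda$ would be feasible in~\eqref{eq:kappa}.

Hence there is a pattern with $F_l\ge\delta Q_l$ for all $l$ and $Q\ne0$. Some $F_l$ is positive, which requires $G_\rho(z_j)v_j\ne0$, and thus $Bv_j\ne0$, for some $j$.

After the same initial phase, run stages $i=0,\dots,I$ with this one pattern. Use weights $w_i=w2^i$, where $wF_l\le s^0$ for all $l$, and a fixed $N\ge N_*\max(1,1/\delta)$. Then set the input to zero. The preceding estimates hold with $V_i=w_iF_l$ and $K=2$. The loss terms $-w_i$ and $-2w_i$ are now absent, since $F_l\ge0$. So Lemma~\ref{lem:real} applies.

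Stage $I$ occurs at times $k\asymp I$ and contains a sample with $|Bu_k|^2\gtrsim2^I$. Since $|Bu_k|\lesssim|x_k|+|x_{k+1}|$, this proves (a).\qed

\subsection{The bound $p\le r-1$}\label{app:p}

Choose a feasible $\lambda(\delta)$ in~\eqref{eq:kappa} semialgebraically, and discard the entries that vanish near $\delta=0$. Divide the remaining indices into groups $I_1,\dots,I_h$, with $h\le r$, such that $\lambda_l(\delta)\sim c_l\delta^{-\alpha_j}$ for $l\in I_j$, where $c_l>0$ and $\alpha_1>\dots>\alpha_h$. Put
\[
\varphi_j(v)=\sum_{l\in I_j}c_l\,v^*\Phi_l(z)v,\qquad n_j(v)=\sum_{l\in I_j}c_l|R_lv|^2,\qquad\mathcal U_j=\{v:n_i(v)=0\text{ for }i<j\}.
\]
All estimates below are uniform in $z\in\T$.

For $v'\in\mathcal U_j$, the earlier groups contribute nonnegative terms to the left of the FDI in~\eqref{eq:kappa}, and nothing to the right. Multiplying by $\delta^{\alpha_j}$ and letting $\delta\to0$ gives $\varphi_j(v')\le0$. Since $\Pi^0_{l,11}\succ0$, this implies $\sum_{l\in I_j}|L_lG_\rho v'|^2\lesssim n_j(v')$.

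Write a general $v$ as $v'+v''$, with $v'\in\mathcal U_j$ and $v''\perp\mathcal U_j$. Then $|v''|^2\lesssim\sum_{i<j}n_i(v)$. Expanding the quadratic form, for $0<\delta\le1$,
\[
\varphi_j(v)\le c\,n_j(v)^{1/2}|v''|+c|v''|^2\le\delta n_j(v)+\frac{c'}\delta\sum_{i<j}n_i(v).
\]
Multiply by $\delta^{2(j-h)}$ and sum over $j$. This shows that the weights $\lambda_l'=c_l\delta^{2(j-h)}$, for $l\in I_j$, satisfy $\sum_l\lambda'_l\Phi_l\preceq c''\delta\Lambda(\lambda')$.

Furthermore, $\Lambda(\lambda')\succeq\sum_lc_lR_l^\tp R_l$. The latter matrix has the same kernel as $\Lambda(\lambda(\delta))$ for small $\delta$, and this kernel lies in $\ker B$. A fixed multiple of $\lambda'$ is therefore feasible at $c''\delta$. Hence $\kappa(c''\delta)\lesssim\delta^{-2(h-1)}$, and $p\le h-1\le r-1$.\qed

\end{document}
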